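# A Logarithmic Level in the Space Hierarchy for Multiprocessor Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ellen, Gelashvili, Shavit, and Zhu classify sets of synchronization instructions by the number of unbounded memory locations needed to solve obstruction-free $n$-valued consensus among $n$ processes. Several of their upper bounds are obtained by agreeing on one bit at a time, which costs a factor of $\log n$. Their lower bounds are all proved for binary consensus, so they cannot tell whether this factor is ever needed.

We show that it is. If locations support read, write, compare-and-swap$(0,1)$, and compare-and-swap$(0,2)$, then binary consensus takes one location, but $n$-valued consensus takes $3\log_3 n$ locations, up to an additive $O(\log\log n)$. For $m$-valued consensus among $n\ge m(1+3\log_3 m)^3$ processes, the answer is $3\log_3 m$, up to an additive constant. The lower bound applies to any deterministic single-location instructions, provided that those which do not overwrite a location can change it in only a few ways. It implies that read, write, and compare-and-swap on $b$-bit operands need $\Theta(\log n)$ locations for every $2\le b\le(\frac12-\varepsilon)\log_2 n$, although one location suffices when $b=\lceil\log_2(n+1)\rceil$. It extends to set agreement and, with a smaller constant, to atomic multiple assignment.

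## 1 Introduction

The space hierarchy of Ellen, Gelashvili, Shavit, and Zhu [EGSZ16] assigns a function $\mathcal{SP}(\mathcal I,n)$ to each set of instructions $\mathcal I$. It is the number of locations supporting $\mathcal I$ that are needed to solve *$n$-consensus*, that is, obstruction-free $n$-valued consensus among $n$ processes.

Although the definition uses $n$ input values, every lower bound in that paper uses only two. The number of values enters through the upper bounds. If $\mathcal I$ contains read and write, and binary consensus can be solved using $c$ locations, then agreeing bit by bit gives

$$\mathcal{SP}(\mathcal I,n)\le (c+2)\lceil\log_2 n\rceil-2 \tag{1}$$

[EGSZ16, Lemma 5.2]. This accounts for the logarithmic factors in their table of results. They remark that matching these factors would probably require arguments that depend on the number of input values. We ask how far (1) can be improved.

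For example, suppose that each location holds a nonnegative integer and supports

- $\mathit{read}()$ and $\mathit{write}(x)$, for arbitrary $x$, and
- $\textit{compare-and-swap}(0,1)$ and $\textit{compare-and-swap}(0,2)$, which change a location containing $0$ to $1$ and to $2$, respectively, and otherwise leave it unchanged.

One location solves wait-free binary consensus for any number of processes. Thus, no argument about binary consensus can prove that even two locations are needed for $n$-consensus, while (1) gives about $3\log_2 n$. We show that the right answer is asymptotically $3\log_3 n\approx1.89\log_2 n$. Hence, for $c=1$, no construction can improve (1) asymptotically by more than a factor of $\log_2 3$.

One might expect that compare-and-swap on $b$-bit operands reduces the space to $O((\log n)/b)$, since processes can then agree on about $b$ bits at once. It does not. The difficulty is validity: a process whose digit loses must find an input that has the winning digit. Using one register for each of $d$ possible digits divides the number of candidate values by $d$, and $d/\log d$ is minimized over the integers at $d=3$. Our lower bound says that no algorithm can use its locations at a better rate.

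The later lower bounds for consensus from registers [Zhu16, EGZ18] and from readable swap objects with bounded domains [Ove23] are also proved for binary consensus. Aspnes and Ellen [AE14] proved bounds that do depend on the number of values, for adopt-commit objects built from registers. Closest to our question are results on wait-free computability. Plotkin [Plo89] obtained multivalued agreement from sticky bits by agreeing bit by bit. Afek and Stupp [AS94] showed that one compare-and-swap object of bounded size, with any number of registers, can elect a leader among only a bounded number of processes. Perrin, Mostéfaoui, and Bonin [PMB20] separated binary from multivalued consensus when the number of processes is unbounded and infinite arrays cannot be allocated. Here, the number of processes is known, only obstruction-freedom is required, and the aim is to count locations.

### 1.1 Our Results

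For $q\ge2$ and $b\ge2$, let

$$\mathcal S_q=\{\mathit{read}(),\mathit{write}(x)\}\cup\{\textit{compare-and-swap}(0,y):1\le y\le q\},$$

$$\mathcal C_b=\{\mathit{read}(),\mathit{write}(x)\}\cup\{\textit{compare-and-swap}(y,z):0\le y,z<2^b\}.$$

The example above is $\mathcal S_2$. Our bounds appear in Table 1.

In Section 3.1, we give a wait-free algorithm that uses three locations per ternary digit. It needs no separate locations for agreeing on the digits, apart from the last one.

Our main result is the matching lower bound in Section 3.2. It is a general theorem about $k$-set agreement, which does not assume that processes are anonymous or that all locations support the same instructions. The proof uses covering and block writes [BL93], with processes set aside for later block writes as in [FHS98, Gel15]. It also suspends processes so that they can account for changes made by others. This idea is related to the clones of [FHS98] and the suspended processes of [AS94]. The new ingredients are a construction that replaces valency by validity, keeping many teams of processes ignorant of one another's inputs, and a combinatorial rule for merging these teams that yields the exact constant.

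In Section 4, we determine how many registers are needed for multivalued consensus when $B$ sticky bits are also available. We also obtain an $\Omega(\log(n/k))$ lower bound for $n$-valued $k$-set agreement from readable swap objects with unbounded domains. The table in [Ove23] lists only the trivial lower bound for set agreement from these objects.

Finally, in Section 5, we show that a logarithmic number of locations is still needed when processes can write to many locations atomically.

| Memory | Problem | Lower bound | Upper bound |
|---|---|---|---|
| $\mathcal S_q$, with $2\le q\le n$ | $n$-consensus | $3\log_3\frac nq-O(\log\log n)$ | $3\log_3\frac nq+6$ |
| $\mathcal S_q$, with $q\ge 2$ and $h=\max(k,q)\le m$ | $m$-valued $k$-set agreement (†) | $3\log_3\frac mh-11$ | $3\log_3\frac mh+6$ |
| $\mathcal C_b$, with $2\le b\le\log_2n$ | $n$-consensus | $3\log_3\frac n{4^b}-O(\log\log n)$ | $3\log_3\frac n{2^b}+O(1)$ |
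| registers, with $B$ uncounted sticky bits, $4\lceil\log_3m\rceil\le B\le m$ | $m$-valued consensus (†) | $3\log_3\frac mB-O(1)$ | $3\log_3\frac mB+O(1)$ |
| $\mathcal S_q$ and multiple assignment, with $2\le q\le n$ | $n$-consensus | $\frac13\log_2\frac nq-O(\log\log n)$ | $3\log_3\frac nq+6$ |

**Table 1:** Number of locations. The lower bounds in rows marked (†) assume $n\ge m(1+3\log_3m)^3$.

## 2 Model

We use the asynchronous shared memory model of [EGSZ16]. There are $n$ deterministic processes with distinct identifiers. In a step, a process applies one instruction to one location. The instruction and the value of the location determine its new value and the response. Locations have unbounded size, and their initial values do not depend on the inputs. A process is *poised* to perform the step that it will take when it is next scheduled.

In *$m$-valued $k$-set agreement*, where $m\ge2$ and $k\ge1$, each process has an input in $\{0,\dots,m-1\}$. At most $k$ different values may be decided (*agreement*), and each must be the input of some process (*validity*). Consensus is the case $k=1$. An algorithm is *obstruction-free* if, from every reachable configuration, a process that runs alone eventually decides.

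An instruction is *overwriting* if the value it leaves in a location does not depend on the previous value. Examples are $\mathit{write}(x)$ and $\mathit{swap}(x)$.

For the lower bounds, different locations may support different instructions. Each location is designated as either a *data* location or an *auxiliary* location. An *overwrite* is a step that applies an overwriting instruction to a data location. A *transition* of a location is a pair $(x,y)$ of different values such that, without using overwrites, the location can be brought from its initial value to $x$ and then changed to $y$ in one step.

A memory has *type* $(r,q,Q)$ if it consists of $r$ data locations, each with at most $q$ transitions, and any number of auxiliary locations, with at most $Q$ transitions in total. There is no restriction on the values stored by overwrites, or on what other instructions can do to those values. For example:

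- $r$ locations supporting $\mathcal S_q$ have type $(r,q,0)$;
- $r$ locations supporting $\mathcal C_b$ have type $(r,4^b,0)$;
- $r$ registers or readable swap objects have type $(r,0,0)$;
- adding any deterministic object with $s$ states increases $Q$ by at most $s(s-1)$.

## 3 Compare-and-Swap with Small Operands

### 3.1 An Algorithm

Processes agree on one ternary digit per round. To save space, they vote on the digit of round $i$ in locations that will serve as registers in round $i+1$. A late process may find that the outcome of a vote has been overwritten, but it can recover the outcome from the value written there.

**Lemma 3.1.** *For every $t\ge0$, there is a wait-free algorithm for any number of processes, using $3t+2$ locations supporting $\mathcal S_2$, in which every output is the input of some process and all outputs are congruent modulo $3^t$.*

*Proof.* Let $\mathrm{digit}_i(v)=\lfloor v/3^{i-1}\rfloor\bmod 3$. The locations are $R[i,d]$, for $1\le i\le t$ and $d\in\{0,1,2\}$, together with $R[t+1,0]$ and $R[t+1,1]$. All are initially $0$. A location *stores* the value $v\ge 0$ if it contains $v+3$. A process sets $v$ to its input, performs rounds $1,\dots,t$, and outputs $v$.

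```
Round i:
 1  write v+3 to R[i, digit_i(v)]
 2  if Vote(i,0,v) then e ← 0
 3  else
 4      if digit_i(v) = 0 then
            read R[i,1] and R[i,2]; v ← a value stored in one of them
 5      if Vote(i,1,v) then e ← 1 else e ← 2
 6  read R[i,e]; v ← the value stored there

Vote(i,d,v):
 7  if digit_i(v) = d then y ← 1 else y ← 2
 8  apply compare-and-swap(0,y) to R[i+1,d]
 9  x ← read R[i+1,d]
10  return (x = 1) or (x ≥ 3 and digit_i(x−3) = d)
```

A call to Vote *proposes* true if $y=1$ and false if $y=2$. Compare-and-swap changes only a location containing $0$. Hence, once a location stores a value, it always stores some value. By line 1, every value stored in $R[i,d]$ has $i$-th digit $d$.

We prove two claims together, by induction on the length of the execution:

- (A) Every call to Vote$(i,d,\cdot)$ returns the proposal of the first call to apply compare-and-swap to $R[i+1,d]$.
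- (B) Lines 4 and 6 always find a stored value.

For (A), consider the read on line 9. If $R[i+1,d]$ has not been written, it contains the first proposal. Otherwise, it stores the value with which some process $p$ finished round $i$. The $i$-th digit of this value is the number $e$ that $p$ computed, so the call returns true exactly when $e=d$.

If $d=0$, this is the answer that $p$ received on line 2. If $d=1$, the caller received false on line 2 and, by induction, so did $p$. Then the call returns the answer that $p$ received on line 5. In both cases, (A) follows from the induction hypothesis for $p$'s call.

For (B), note that $R[i,\mathrm{digit}_i(v)]$ stores a value whenever Vote$(i,d,v)$ is called. Apply this to the first proposer of each vote. If the vote on line 2 returns true, then $R[i,0]$ stores a value. If it returns false, then $R[i,1]$ or $R[i,2]$ does. Every proposer on line 5 has digit $1$ or $2$. So, if that vote returns true, then $R[i,1]$ stores a value, and if it returns false, then $R[i,2]$ does.

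By (A), all processes compute the same $e$ in round $i$. Each finishes the round with a value that has $i$-th digit $e$ and with which some process began the round. The lemma follows by induction on $i$. ∎

**Theorem 3.2.** *Let $q\ge2$ and $h=\max(k,q)\le m$. Wait-free $m$-valued $k$-set agreement can be solved for any number of processes using at most $3\log_3(m/h)+6$ locations supporting $\mathcal S_q$.*

*Proof.* Apply Lemma 3.1 with $t=\lceil\log_3(m/h)\rceil$. All outputs have the same residue modulo $3^t$, and every output $v$ satisfies $\lfloor v/3^t\rfloor<h$.

If $h=k$, each process decides its output. If $h=q$, a process with output $v$ applies $\textit{compare-and-swap}(0,1+\lfloor v/3^t\rfloor)$ to one more location, which is initially $0$. It then reads a number $y$ from that location and decides $(y-1)3^t+(v\bmod3^t)$. This is the output of the first process to access the location. At most $3t+3$ locations are used. ∎

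### 3.2 A Lower Bound

Fix an obstruction-free algorithm for $m$-valued $k$-set agreement among $n$ processes that uses a memory of type $(r,q,Q)$. Let $N$ be an integer such that $2\le N\le m$ and $N(r+1)^3\le n$. Choose disjoint *groups* $G_0,\dots,G_{N-1}$, each of $(r+1)^3$ processes, and give the processes in $G_w$ input $w$. All other processes have input $0$ and take no steps.

We construct a single execution. Throughout it, the groups are partitioned into *teams*, and we identify a team with the set of its processes. Each team is *active*, *in reserve*, or *retired*. Initially, each group is an active team. Teams may merge, but they never split. Only active teams take steps, and a retired team stays retired and never merges.

The execution consists of *phases*, numbered $r,r-1,\dots,0$. Each data location is *closed* or *open*. Initially, all are closed. One is opened between consecutive phases, so exactly $u$ are closed during phase $u$. A location is *protected* if it is closed or auxiliary. No overwrite will be applied to a protected location, so every change to its value is one of its transitions.

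The idea is to keep each team ignorant of the inputs of the others. Before a team looks at the memory, it overwrites all open locations. It can still see changes to protected locations, but we allow such a change only when a process in a different team is poised to make the same change.

**Turns.** In each phase, the active teams take one *turn* each, one after another. The turn of team $T$ in phase $u$ begins with a *block write*: for each open location, one holder of that location in $T$ performs its overwrite. (Holders are defined in case (a) below.) These processes cease to be holders and take no further steps.

Then we select a process in $T$ that has never been selected, and run it alone until the first time one of the following holds.

- **(a)** It is poised to overwrite a closed location. It becomes a *holder* of that location. If this turn has now produced $u$ holders of that location, the turn ends and the location becomes the *label* of $T$. Otherwise, we select another process and repeat.
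- **(b)** Its next step is not an overwrite and would change a protected location $c$ from $x$ to $y\ne x$, and no stand-in for $(c,x,y)$ has been appointed in this phase. The process does not take this step. It is appointed as the *stand-in* for $(c,x,y)$, the turn ends, and $T$ retires.
- **(c)** It has decided. The turn ends and $T$ retires.

By obstruction-freedom, one of these cases eventually occurs. A turn selects at most $u(u-1)+1\le(r+1)^2$ processes. There are $r+1$ phases, and each group takes part in at most one turn per phase. Thus, a team never runs out of unselected processes.

**Regrouping.** After the turns of phase $u\ge1$, every team that is still active has a label. We choose a closed location $j$, open it, and regroup as follows.

1. Every active team with label $j$ stays active.
2. Some of the other active teams, called *adopters*, each merge with a different reserve team that has label $j$. The merged teams are active.
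3. All other active teams go into reserve and keep their labels.
4. All remaining reserve teams with label $j$ retire.

The choice of $j$ and of the adopters is made in Lemma 3.6. For every choice, the following hold at the beginning of phase $u$:

- each active team contains at least $u+1$ holders of each open location, and
- the label of each reserve team is closed, and the team contains at least $u$ holders of it.

Indeed, both statements are vacuous for $u=r$. During phase $u$, an active team uses one holder of each open location and, unless it retires, acquires $u$ holders of its label. A team that is active after regrouping has at least $u$ holders of $j$, either its own or those of the reserve team it adopted. So the statements hold for phase $u-1$. In particular, all block writes can be performed.

The following lemma is the reason for appointing stand-ins.

**Lemma 3.3.** *If a turn of team $T$ ends in case (c) with the decision $w$, then $G_w\subseteq T$.*

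*Proof.* By validity, $w<N$. Let $\alpha$ be the execution up to the end of this turn. Call a turn *tainted* if the team that takes it contains $G_w$. Teams do not merge during a phase, so each phase has at most one tainted turn.

We construct, turn by turn, an execution $\alpha'$ from the same initial configuration in which no process in $G_w$ takes a step. In $\alpha'$, some stand-ins take the step that they are poised to perform. Call a process *excluded* if it belongs to the team that currently contains $G_w$, or it has taken part in a block write, or it is a stand-in that has taken this extra step in $\alpha'$. We maintain that, after each turn,

1. every protected location has the same value in $\alpha$ and $\alpha'$, and
2. every process that is not excluded has the same state in $\alpha$ and $\alpha'$.

Regrouping preserves these properties, since it only shrinks the set of protected locations and enlarges the set of excluded processes.

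Consider an untainted turn. Its team does not contain $G_w$ and, being active, contains no stand-in when the turn begins. Hence, its holders and its unselected processes are not excluded. We schedule the same steps in $\alpha'$ as in $\alpha$. The block write performs the same overwrites on all open locations, so afterwards the entire memory is the same in both executions. The processes in the block write may receive different responses, but they are now excluded. The rest of the turn is identical in the two executions, and both properties are preserved.

Now consider a tainted turn. All processes that take steps in it are excluded, and we omit it from $\alpha'$. Suppose that, in $\alpha$, a protected location $c$ has value $x$ before the turn and $y$ after it. Its successive values form a walk from $x$ to $y$. By rule (b), each transition on this walk has a stand-in that was appointed in an earlier turn of this phase. Removing cycles from the walk gives a path from $x$ to $y$ that uses each transition at most once.

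The stand-ins for this path are not excluded. They belong to teams that do not contain $G_w$, and they have not taken part in a block write. They have not taken their extra steps, because we use the stand-ins of a phase only to replace the one tainted turn of that phase. Thus, they are poised to perform the same instructions in $\alpha'$ as in $\alpha$. In $\alpha'$, we let them take one step each, in the order of the path. This changes $c$ from $x$ to $y$ and changes no other location. Doing this for each protected location changed in the turn restores property 1, and property 2 still holds. This completes the construction of $\alpha'$.

Suppose that $G_w\not\subseteq T$. Then the last turn is untainted, so the same process of $T$ decides $w$ in $\alpha'$. Neither the processes in $G_w$ nor the processes outside the groups take steps in $\alpha'$. Change all of their inputs to a value other than $w$. The same steps can be performed from the resulting initial configuration, in which no process has input $w$. This contradicts validity. ∎

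**Lemma 3.4.** *At most $E_u=Q+qu+k$ teams retire during the turns of phase $u$.*

*Proof.* The protected locations have at most $Q+qu$ transitions, and each receives at most one stand-in during the phase. This bounds the number of turns that end in case (b). The teams are disjoint so, by Lemma 3.3, turns of this phase that end in case (c) produce different decisions. By agreement, there are at most $k$ of them. ∎

In phase $0$, case (a) cannot occur, so every active team retires. To obtain a contradiction, it suffices to reach phase $0$ with more than $Q+k$ active teams.

Keeping only the teams with the most common label could lose a factor of $u$ after phase $u$. This would give a lower bound of order $\log N/\log\log N$. The reserve lets us do better: if the labels are spread over many locations, then the teams put into reserve make those locations cheap to open later.

Let $\lambda=3^{1/3}$. We use the fact that $p\le\lambda^p$ for every positive integer $p$. Define

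$$\mu_0=\mu_1=\mu_2=1,\qquad \mu_u=\lambda^u/u\quad\text{for }u\ge3 .$$

This sequence is nondecreasing, since $\mu_3=1$ and $\lambda>4/3$. Moreover, $\mu_u\le\lambda^u/u$ for all $u\ge1$.

Let $U$ be the set of closed locations, let $u=|U|$, and let $a$ be the number of active teams. For $S\subseteq U$, let $d(S)$ be the number of reserve teams whose labels are in $S$. For $\varphi>0$, we say that the teams are *$\varphi$-rich* if

$$a\ge\varphi\mu_u \tag{2}$$

and

$$a+d(S)\ge\varphi\lambda^{|S|}\quad\text{for every }S\subseteq U. \tag{3}$$

First, we bound the effect of the teams that retire during their turns.

**Lemma 3.5.** *If the teams are $\varphi$-rich and at most $E<\varphi\mu_u$ active teams retire, then the teams are $(\varphi-E/\mu_u)$-rich afterwards.*

*Proof.* By (2), the left sides of (2) and (3) are all at least $\varphi\mu_u$. Each decreases by at most $E$, so each is multiplied by at least $1-E/(\varphi\mu_u)$. ∎

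Next, we show that a location can be opened with no loss in $\varphi$. The adopters are chosen so that the reserve is spread as evenly as possible.

**Lemma 3.6.** *Suppose that, after the turns of phase $u\ge1$, the teams are $\varphi$-rich, where $\varphi\ge8$. Then $j$ and the adopters can be chosen so that the teams are $\varphi$-rich at the beginning of phase $u-1$.*

*Proof.* For $i\in U$, let $o_i$ and $d_i$ be the numbers of active and reserve teams with label $i$, and let $x_i=o_i+d_i$. By (3),

$$\sum_{i\in U}x_i=a+d(U)\ge\varphi\lambda^u. \tag{4}$$

Choose $j$ to maximize $x_j$, and let $a'=\min(a,x_j)$. Since $0\le a'-o_j\le\min(a-o_j,\,d_j)$, we can choose exactly $a'-o_j$ adopters. Then $a'$ teams are active after regrouping, and $a-a'$ teams go into reserve. Let $U'=U-\{j\}$, and let $d'_i$ and $d'(S)$ count reserve teams after regrouping. Among all sets of $a'-o_j$ adopters, choose one that minimizes $\sum_{i\in U'}(d'_i)^2$.

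By (4), $x_j\ge\varphi\lambda^u/u\ge\varphi\mu_u$. Together with (2), this gives $a'\ge\varphi\mu_u\ge\varphi\mu_{u-1}$. So (2) holds after regrouping, and $a'\ge8$.

To prove (3), choose $S\subseteq U'$ to minimize $(a'+d'(S))/\lambda^{|S|}$, and let $Y=a'+d'(S)$. It suffices to show that $Y\ge\varphi\lambda^{|S|}$. We consider two cases.

First, suppose that every team that has just gone into reserve has its label in $S$. This includes the case $a'=a$. Then

$$Y=a'+d(S)+(a-a')=a+d(S)\ge\varphi\lambda^{|S|}.$$

Now suppose that some team that has just gone into reserve has a label $i\in U'-S$. Then $a'<a$, so $a'=x_j$. We claim that no adopter had a label in $S$.

Suppose that an adopter had label $i'\in S$. Comparing $S$ with $S\cup\{i\}$ and with $S-\{i'\}$, the choice of $S$ gives

$$Y+d'_i\ge\lambda Y\qquad\text{and}\qquad Y-d'_{i'}\ge Y/\lambda .$$

Since $\lambda-2+1/\lambda>0.135$ and $Y\ge8$,

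$$d'_i-d'_{i'}\ge(\lambda-2+1/\lambda)\,Y>1 .$$

Exchange the roles of these two teams, so that the team with label $i$ is an adopter and the team with label $i'$ goes into reserve. This decreases the sum of squares by $2(d'_i-d'_{i'}-1)>0$, contradicting the choice of adopters. The claim follows.

Hence, every team that had a label in $S$, whether active or in reserve, is now in reserve. That is, $d'(S)=\sum_{i\in S}x_i$. Let $p=u-|S|\ge1$. Each of the $p$ locations $i\in U-S$ has $x_i\le x_j=a'$. By (4),

$$\varphi\lambda^u\le pa'+d'(S)\le pY\le\lambda^pY .$$

Therefore, $Y\ge\varphi\lambda^{|S|}$. ∎

These lemmas combine to give the lower bound.

**Theorem 3.7.** *If an obstruction-free algorithm solves $m$-valued $k$-set agreement among $n$ processes using a memory of type $(r,q,Q)$, then*

$$\min\left(m,\left\lfloor\frac n{(r+1)^3}\right\rfloor\right)<\bigl(9(Q+k)+42q+8\bigr)\,3^{r/3}.$$

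*Proof.* Suppose not. Let $\varphi_r=9(Q+k)+42q+8$, and perform the construction with $N=\lceil\varphi_r\lambda^r\rceil$. For $u=r,\dots,1$, let $\varphi_{u-1}=\varphi_u-E_u/\mu_u$. We have

$$\sum_{u\ge1}\frac1{\mu_u}=2+\frac{\lambda}{(\lambda-1)^2}-\frac1\lambda-\frac2{\lambda^2}=7.71\ldots<8,$$

$$\sum_{u\ge1}\frac u{\mu_u}=3+\frac{\lambda(\lambda+1)}{(\lambda-1)^3}-\frac1\lambda-\frac4{\lambda^2}=41.10\ldots<42 .$$

Since $E_u=(Q+k)+qu$, it follows that $\varphi_u\ge Q+k+8$ for $0\le u\le r$.

At the beginning of phase $r$, there are $N$ active teams, so the teams are $\varphi_r$-rich. Suppose that they are $\varphi_u$-rich at the beginning of phase $u\ge1$. By Lemmas 3.4 and 3.5, they are $\varphi_{u-1}$-rich after the turns of that phase. By Lemma 3.6, we can regroup so that they are $\varphi_{u-1}$-rich at the beginning of phase $u-1$.

Thus, at least $\varphi_0>Q+k$ teams are active at the beginning of phase $0$. All of them retire during their turns, contradicting Lemma 3.4. ∎

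When there are somewhat more processes than values, this matches Theorem 3.2 to within an additive constant.

**Corollary 3.8.** *Let $q\ge2$, $h=\max(k,q)\le m$, and $n\ge m(1+3\log_3m)^3$. The minimum number $r$ of locations supporting $\mathcal S_q$ needed for obstruction-free $m$-valued $k$-set agreement among $n$ processes satisfies*

$$3\log_3(m/h)-11<r\le3\log_3(m/h)+6 .$$

*Proof.* The upper bound is Theorem 3.2. For the lower bound, we may assume that $r\le3\log_3m$. Then $\lfloor n/(r+1)^3\rfloor\ge m$, so Theorem 3.7 gives

$$m<(9k+42q+8)\,3^{r/3}\le55h\cdot3^{r/3}.$$

The result follows because $3\log_355<11$. ∎

For $n$-consensus, the factor $(r+1)^3$ costs an additive $O(\log\log n)$.

**Corollary 3.9.** *For $2\le q\le n$ and $2\le b\le\log_2n$,*

$$3\log_3(n/q)-O(\log\log n)\le\mathcal{SP}(\mathcal S_q,n)\le3\log_3(n/q)+6,$$

$$3\log_3(n/4^b)-O(\log\log n)\le\mathcal{SP}(\mathcal C_b,n)\le3\log_3(n/2^b)+O(1).$$

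*The implied constants are absolute. In particular, for each fixed $\varepsilon>0$, $\mathcal{SP}(\mathcal C_b,n)=\Theta(\log n)$ whenever $2\le b\le(\frac12-\varepsilon)\log_2n$.*

*Proof.* The upper bounds follow from Theorem 3.2, since $\mathcal S_{2^b-1}\subseteq\mathcal C_b$. For $n$-consensus using a memory of type $(r,q,0)$, Theorem 3.7 gives

$$n<(r+1)^3(42q+18)\,3^{r/3}.$$

Either $r>3\log_3n$, or $\log(r+1)=O(\log\log n)$. In both cases, $r\ge3\log_3(n/q)-O(\log\log n)$. For $\mathcal C_b$, use $4^b$ in place of $q$. ∎

Adding $\mathit{swap}(x)$ does not change the type of a memory. Hence, both corollaries remain true when swap is also supported.

## 4 Sticky Bits and Swap

A *sticky bit* [Plo89] is a readable binary consensus object. We view it as a location, initially $0$, that supports only $\mathit{read}()$, $\textit{compare-and-swap}(0,1)$, and $\textit{compare-and-swap}(0,2)$. Theorem 3.7 determines the rate at which sticky bits can replace registers: each tripling of the number of sticky bits saves three registers, up to an additive constant overall.

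**Theorem 4.1.** *Let $4\lceil\log_3m\rceil\le B\le m$ and $n\ge m(1+3\log_3m)^3$. The minimum number of registers that, together with $B$ sticky bits, can solve obstruction-free $m$-valued consensus among $n$ processes is $3\log_3(m/B)\pm O(1)$.*

*Proof.* A memory of $r$ registers and $B$ sticky bits has type $(r,0,2B)$. As in Corollary 3.8, either $r>3\log_3m$ or $m<(18B+17)\,3^{r/3}$. This gives the lower bound.

For the upper bound, let $h=\lfloor B/4\rfloor$ and $t=\lceil\log_3(m/h)\rceil$. Run the algorithm of Lemma 3.1, but hold each vote in its own sticky bit. This uses $3t$ registers and $2t\le B/2$ sticky bits. It remains to agree on the index $\lfloor v/3^t\rfloor<h$ of one of the outputs $v$.

We use the standard bit-by-bit method, with $h$ sticky bits serving as flags. Each process first sets the flag of its index. The processes then agree on the bits of an index, using one sticky bit for each. After each bit is decided, a process reads the flags and adopts a flagged index that is consistent with all bits decided so far. The index held by the process whose proposal won is one such index. This stage uses $h+\lceil\log_2h\rceil\le B/2$ sticky bits. ∎

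Theorem 3.7 also has content for memories with no transitions at all.

**Theorem 4.2.** *If $r$ readable swap objects with unbounded domains solve obstruction-free $n$-valued $k$-set agreement among $n$ processes, then $n/k<18(r+1)^3\,3^{r/3}$. Hence, $r=\Omega(\log(n/k))$ as $n/k\to\infty$.*

*Proof.* The memory has type $(r,0,0)$. By Theorem 3.7, $n<(r+1)^3(9k+9)\,3^{r/3}$. ∎

## 5 Multiple Assignment

A *multiple assignment* atomically performs one overwrite on each location in an arbitrary set of data locations. Ellen, Gelashvili, Shavit, and Zhu showed that multiple assignment saves at most a constant factor in space for buffered reads and writes. We prove the same for $\mathcal S_2$.

The difficulty is that a holder may now be poised to overwrite several closed locations. It cannot be used until all of them are open, so we open several locations at once. The next lemma chooses them.

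**Lemma 5.1.** *Suppose that each of $a\ge1$ teams is labelled by a nonempty subset of a finite set $U$. Then there are a nonempty set $D\subseteq U$ and at least $a/4^{|D|}$ disjoint collections of teams such that the union of the labels in each collection is exactly $D$.*

*Proof.* Start with $D=U$, and write $d$ for the current size of $D$. While some element of $D$ is in the labels of fewer than $a/(d(d+1))$ remaining teams, delete that element and those teams. Since $\sum_{d\ge1}1/(d(d+1))=1$, fewer than $a$ teams are deleted. Labels are nonempty, so the procedure stops with $D\ne\emptyset$.

Now every remaining label is a subset of $D$, and every element of $D$ is in the labels of at least $a/(d(d+1))$ remaining teams. Repeatedly remove a collection of at most $d$ teams whose labels cover $D$. This is possible as long as fewer than $a/(d^2(d+1))$ collections have been removed. Finally, $d^2(d+1)\le4^d$ for all $d\ge1$. ∎

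**Theorem 5.2.** *If an obstruction-free algorithm solves $m$-valued $k$-set agreement among $n$ processes using a memory of type $(r,q,Q)$ and multiple assignment, then*

$$\min\left(m,\left\lfloor\frac n{(r+1)^2\,2^r}\right\rfloor\right)<2(Q+qr+k+1)\,4^r .$$

*Proof.* Suppose not. Let $E=Q+qr+k$. We repeat the construction of Section 3.2 with $N=2(E+1)4^r$ groups, each of $(r+1)^2\,2^r$ processes, and with no reserve. We still write $u$ for the number of closed locations, but now $u$ may decrease by more than one between phases.

In case (a), a process stops when it is poised to overwrite at least one closed location. It becomes a holder, and its *target* is the set of closed locations that its step would overwrite. The turn ends when it has produced $u$ holders with the same target, which becomes the label of the team. Cases (b) and (c) are unchanged. A turn selects at most $(r+1)2^r$ processes and there are at most $r+1$ phases, so the groups are large enough.

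After a phase with $u\ge1$, apply Lemma 5.1 to the active teams. Open the locations in $D$, merge each collection into one active team, and retire the other teams.

A *block* is a set of holders whose steps, taken together, overwrite exactly the open locations. A turn begins with the steps of one block, in a fixed order. We maintain that each active team begins a phase with $u+1$ disjoint blocks. Initially, these blocks are empty. After its turn, a team that is still active has $u$ blocks left and $u$ holders whose target is its label. For a merged team, take the $u$ remaining blocks of one constituent team, and add to each of them one new holder from every constituent team. The new holders overwrite all of $D$ and otherwise overwrite only locations that were already open. This gives $u\ge(u-|D|)+1$ disjoint blocks, as required.

A block leaves the open locations with values that do not depend on their previous contents, and it does not affect any protected location. Every change to a protected location is still made by a single-location step that has a stand-in. Therefore, the proofs of Lemmas 3.3 and 3.4 apply unchanged, and at most $E$ teams retire during the turns of each phase.

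We claim that a phase with $u$ closed locations begins with at least $(E+1)(2\cdot4^u-1)$ active teams. This is true of the first phase. If it is true of a phase with $u\ge1$, and $d\ge1$ locations are then opened, the next phase begins with at least

$$\frac{(E+1)(2\cdot4^u-1)-E}{4^d}\ \ge\ (E+1)\left(2\cdot4^{u-d}-\frac2{4^d}\right)\ \ge\ (E+1)(2\cdot4^{u-d}-1)$$

active teams. So the phase with $u=0$ begins with more than $E$ active teams. All of them retire during their turns, which is a contradiction. ∎

**Corollary 5.3.** *For $2\le q\le n$, solving $n$-consensus using $\mathcal S_q$ and multiple assignment requires at least $\frac13\log_2(n/q)-O(\log\log n)$ locations. For fixed $q$, $\Theta(\log n)$ locations are necessary and sufficient.*

*Proof.* Theorem 5.2 gives $n<2(qr+2)(r+1)^2\,8^r$, which implies the lower bound. The upper bound is Theorem 3.2. ∎

## 6 Conclusions and Future Work

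We have shown that the space hierarchy has a logarithmic level, and that this level contains an instruction set for which binary consensus takes one location. The logarithmic factor in (1) therefore cannot be removed in general. For $\mathcal S_2$, a wait-free algorithm that does not use process identifiers is asymptotically optimal among all obstruction-free algorithms, including the leading constant.

We have not addressed the two specific conjectures in [EGSZ16] that involve a logarithmic factor. Increment has infinitely many transitions, so Theorem 3.7 does not apply to it. For single-bit registers, the theorem gives no superlinear bound. We also do not know whether the product $c\log n$ in (1) can be necessary when $c$ grows with $n$.

Three gaps remain in our bounds. For $\mathcal C_b$, the lower bound becomes trivial near $b=\frac12\log_2n$, because we appoint a stand-in for each pair of values. It would be interesting to know whether $\Omega(\log n)$ locations are needed for all $b\le(1-\varepsilon)\log_2n$. For $n$-consensus, the additive $O(\log\log n)$ comes from the size of the groups and may be an artifact of the proof. Finally, we do not know whether multiple assignment can improve the leading term $3\log_3n$ at all.

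## References

[AE14] James Aspnes and Faith Ellen. Tight bounds for adopt-commit objects. *Theory of Computing Systems*, 55(3):451–474, 2014.

[AS94] Yehuda Afek and Gideon Stupp. Delimiting the power of bounded size synchronization objects. In *Proceedings of PODC*, 1994.

[BL93] James E. Burns and Nancy A. Lynch. Bounds on shared memory for mutual exclusion. *Information and Computation*, 107(2):171–184, 1993.

[EGSZ16] Faith Ellen, Rati Gelashvili, Nir Shavit, and Leqi Zhu. A complexity-based hierarchy for multiprocessor synchronization. In *Proceedings of PODC*, pages 289–298, 2016. Numbering refers to the full version, arXiv:1607.06139.

[EGZ18] Faith Ellen, Rati Gelashvili, and Leqi Zhu. Revisionist simulations: A new approach to proving space lower bounds. In *Proceedings of PODC*, 2018. arXiv:1711.02455.

[FHS98] Faith Ellen Fich, Maurice Herlihy, and Nir Shavit. On the space complexity of randomized synchronization. *Journal of the ACM*, 45(5):843–862, 1998.

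[Gel15] Rati Gelashvili. On the optimal space complexity of consensus for anonymous processes. In *Proceedings of DISC*, pages 452–466, 2015.

[Ove23] Sean Ovens. The space complexity of consensus from swap. arXiv:2305.06507, 2023.

[Plo89] Serge A. Plotkin. Sticky bits and universality of consensus. In *Proceedings of PODC*, 1989.

[PMB20] Matthieu Perrin, Achour Mostéfaoui, and Grégoire Bonin. Extending the wait-free hierarchy to multi-threaded systems. In *Proceedings of PODC*, pages 21–30, 2020.

[Zhu16] Leqi Zhu. A tight space bound for consensus. In *Proceedings of STOC*, pages 345–350, 2016.
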